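# Layer size versus accuracy in CCN⁺: the limits of label ordering at bounded induced width

Claude

*Autonomous unpublished manuscript*

**Keywords:** Machine learning with requirements; Neuro-symbolic AI; Label ordering; Induced width; Lower bounds

## Abstract

Requirements layers guarantee that the predictions of a neural network satisfy a set of propositional requirements. The layer of CCN⁺ corrects the labels one at a time, and its authors ask how to order the labels for the best performance or the smallest layer. We bound from both sides what an ordering can achieve for $n$ labels and requirements of fixed induced width $w\ge 12$, when the network is fixed and the ordering may be tuned to its errors. For $(\log n)^2\le s\le n$, the best ordering whose layer can be written with at most $2^s$ rules multiplies the expected number of wrong labels by $n/s^{2^{-\Theta(w)}}$ in the worst case. With no limit on size, the factor is $n^{1-2^{-\Theta(w)}}$. In particular, for every $\varepsilon>0$ there are requirements of constant width and a network making one error per data point such that one ordering gives a layer of linear size, another removes all errors, and every ordering with at most $2^{(\log n)^2}$ rules makes $\Omega(n/(\log n)^{\varepsilon})$ errors on average. The lower bounds use error rates that differ between labels, which we show to be necessary. The upper bound orders the labels by a branching random walk on a hierarchy of separators.

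## 1. Introduction

In many multi-label classification problems, some combinations of labels are known in advance to be impossible. Neural networks do not respect such knowledge by themselves, and several output layers have been designed to enforce it [1–4].

Among these, CCN⁺ of Giunchiglia, Tatomir, Stoian and Lukasiewicz [1] accepts arbitrary propositional requirements. It fixes an ordering of the labels, compiles the requirements into rules by directional resolution [5], and corrects each label using the earlier ones. Every ordering guarantees that the requirements hold, and if their induced width is bounded, some ordering gives a layer of linear size. However, the experiments in [1] show that accuracy depends on the ordering, and later experiments show that the layer can lower it [6]. The choice of an ordering that is best for performance, for size, or for both is left open in [1]. The closest theoretical work, by Gui and Shen [7], shows that a uniformly random ordering can spread one error to many labels, but on their Horn rules a better ordering removes the problem.

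In this paper, we study the *best* ordering. We measure its *amplification*: the expected number of wrong labels after the layer, divided by the expected number before it. This ratio is at most the number $n$ of labels. The ordering may be chosen with full knowledge of the data and of the network's errors. The network itself is arbitrary but fixed, so we do not model retraining it for each ordering.

Our contributions, for fixed induced width $w$ and large $n$, are the following.

- For $w\ge12$, we construct requirements and a data distribution on which every ordering has amplification $n^{1-2^{-\Omega(w)}}$, whatever the size of its layer.
- We show that size and accuracy can be incompatible. In a variant of the construction, one ordering corrects every error, but all orderings with at most $2^s$ rules have amplification $\Omega(n/s^{2^{-\Omega(w)}})$. Here $s$ can be as large as $n^{1-2^{-\Theta(w)}}$.
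- We prove that these bounds have the right form. For all requirements of width $w$ and $(\log n)^2\le s\le n$, some ordering has amplification at most $3n/s^{2^{-O(w)}}$ and a layer that can be rewritten with at most $2^s$ rules. The constants in the exponents of the upper and lower bounds differ.

Thus, in the worst case, gaining a polynomial factor over the trivial bound $n$ is possible, and it takes $2^{n^{\Omega(1)}}$ rules.

Section 2 fixes the notation. Section 3 contains the lower bounds and Section 4 the upper bounds. We discuss related work in Section 5 and conclude in Section 6.

## 2. Preliminaries and notation

Let $\mathcal A$ be a set of $n$ labels and $\Pi$ a consistent set of clauses over $\mathcal A$. A *solution* is a vector in $\{0,1\}^{\mathcal A}$ satisfying $\Pi$. On a data point, the network returns a value $h_A\in[0,1]\setminus\{1/2\}$ for each label $A$. Its *prediction* is the vector $x$ with $x_A=1$ exactly when $h_A>1/2$. The *ground truth* $y$ is a solution. We write $d$ for the Hamming distance and $\log$ for the logarithm in base 2.

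Two labels are *neighbours* in the *interaction graph* if they occur in a common clause. The set $N(U)$ consists of the labels outside $U$ with a neighbour in $U$. Given an ordering, process the labels from last to first, each time joining all earlier neighbours of the current label. The largest number of earlier neighbours encountered is the *induced width* of the ordering. Its minimum over all orderings is the induced width of $\Pi$, which equals the treewidth of the graph. We use two standard facts.

- **(F1)** If an ordering has induced width at most $w$ and $C$ is a connected set of labels, at most $w$ neighbours of $C$ precede all of $C$. Indeed, they all become earlier neighbours of the first label of $C$.
- **(F2)** If $\Pi$ has induced width at most $w$ and $X\subseteq\mathcal A$, there is a partition $\mathcal A=S\cup V_0\cup V_1$ with $|S|\le w+1$, no edge between $V_0$ and $V_1$, and $|X\cap V_i|\le 2|X|/3$ for $i=0,1$ [8, Chapter 7].

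A *rule* has a conjunction of literals as its body and a literal as its head. Given an ordering $\lambda$, a set of rules is *adequate* if the following hold.

- **(R1)** Each rule is entailed by $\Pi$, and the labels in its body precede the label in its head.
- **(R2)** If an assignment to the labels before $A$ extends to a solution, and all such solutions satisfy a literal $l\in\{A,\neg A\}$, then the assignment satisfies the body of a rule with head $l$.

Writing $\mathcal R_A^+$ and $\mathcal R_A^-$ for the rules with heads $A$ and $\neg A$, the requirements layer of [1] is

$$\mathrm{ReqL}_A=\min(\max(h_A,b_A^+),b_A^-),$$

$$b_A^+=\max_{r\in\mathcal R_A^+}\min_{l\in body(r)}\mathrm{ReqL}_l,\qquad b_A^-=1-\max_{r\in\mathcal R_A^-}\min_{l\in body(r)}\mathrm{ReqL}_l,$$

where $\mathrm{ReqL}_{\neg B}=1-\mathrm{ReqL}_B$, $\max\emptyset=0$ and $\min\emptyset=1$.

The rules of CCN⁺, saturated or not, are adequate. This is because the clauses remaining when directional resolution reaches $A$ describe exactly the restrictions of the solutions to the labels up to $A$ [5]. Along an ordering of induced width $w$, there are at most $2\cdot3^wn$ such rules.

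The *size* of an ordering is the least number of rules in an adequate set. Lower bounds on size therefore apply to CCN⁺ however its rules are simplified. Upper bounds may require replacing the resolvents by a smaller adequate set.

**Lemma 1.** *For every adequate set, the prediction $F_\lambda(x)$ of the layer is obtained as follows. In the order $\lambda$, each label $A$ keeps the value $x_A$ if this value and those already chosen extend to a solution, and takes the other value otherwise.*

*Proof.* Thresholding at $1/2$ turns $\min$, $\max$ and $v\mapsto1-v$ into conjunction, disjunction and negation. Suppose inductively that the values before $A$ extend to a solution. By (R1) and (R2), $b_A^+>1/2$ exactly when they force $A=1$, and $b_A^-<1/2$ exactly when they force $A=0$. At most one of these holds, and the claim follows. □

Thus $F_\lambda(x)$ is the *best* solution, where of two assignments the better one agrees with $x$ at the first label on which they differ. More generally, let $U\subseteq\mathcal A$ and let $\sigma$ be an assignment to $N(U)$. We write $z_U^\sigma$ for the best assignment to $U$ that, together with $\sigma$, satisfies all clauses meeting $U$, if there is one.

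**Lemma 2.** *If $U'\subseteq U$, the restriction of $z_U^\sigma$ to $U'$ is $z_{U'}^{\sigma'}$, where $\sigma'$ is the restriction of $(\sigma,z_U^\sigma)$ to $N(U')$.*

*Proof.* Otherwise, substituting $z_{U'}^{\sigma'}$ on $U'$ would improve $z_U^\sigma$ and violate no clause meeting $U$. □

A network and a data distribution determine a distribution of pairs $(x,y)$. If $\mathbb E\,d(x,y)>0$, the *amplification* of $\lambda$ is

$$\mathbb E\,d(F_\lambda(x),y)\,/\,\mathbb E\,d(x,y).$$

It is at most $n$, since $F_\lambda(y)=y$. Take its minimum over the orderings of size at most $2^s$. We denote by $\alpha(n,w,s)$ the supremum of this minimum over all $\Pi$ with $n$ labels and induced width at most $w$, and all distributions. The value $s=\infty$ means that size is unrestricted.

## 3. Requirements with no good ordering

We first present the idea without any restriction on width, and then show how to keep the width constant.

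### 3.1. Basic case

**Example 1.** Let $n\ge4$ be even, and require that either no label or at least half of the labels are positive. Let $y=0$, and let $x$ have one positive label, chosen uniformly. Whatever the ordering, this label lies in its first half with probability $1/2$. It is then kept, and the layer returns at least $n/2$ positive labels. Every ordering thus has amplification at least $n/4$.

This requirement needs clauses with more than $n/2$ literals. To reduce the width, we count the positive labels along a binary tree and round each count to a bounded number of values. The rounding must preserve two properties: a high count needs many positive labels, and ruling out a high count needs many negative ones. Moreover, the counts are now labels themselves, and the ordering may put them first.

### 3.2. General case

Fix $w\ge12$ and set

$$p=\lfloor w/3\rfloor-1,\qquad Q=2^p-1\ge7,\qquad \rho=\tfrac12(1+1/Q).$$

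For an integer $0\le t\le2Q$, let $f(t)=\lfloor t/2\rfloor$ if $t\le Q$, and $f(t)=\lceil t/2\rceil$ otherwise. We round up only when $t>Q$, and down only when $2Q-t\ge Q$. Hence

$$f(t)\le\rho t,\qquad Q-f(t)\le\rho(2Q-t).\tag{1}$$

**Labels.** Let $H\ge1$ and $M\ge0$ be integers, and take a complete binary tree of depth $H$. There is a distinguished label $G$. Each node $v$ has $p+1$ labels $A_{v,0},\dots,A_{v,p}$. Its *value* $val(v)\in\{0,\dots,Q\}$ has binary digits $A_{v,i}\oplus A_{v,0}$, for $1\le i\le p$. Complementing all labels of a node therefore preserves its value. Finally, two *chains* $B_{v,1},\dots,B_{v,M}$ and $B'_{v,1},\dots,B'_{v,M}$ of further labels are attached to each leaf $v$.

**Requirements.** The set $\Pi$ consists of clauses expressing the following, each condition using only the labels it mentions.

- **(a)** $val(v)\le f(val(v')+val(v''))$, for each node $v$ with children $v',v''$.
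- **(b)** If $G$ is positive, the root has value greater than $Q/2$.
- **(c)** $A_{v,i}\to G$, for all $v$ and $i$.
- **(d)** Consecutive labels of a chain are equal. If a leaf $v$ has positive value, then $B_{v,1}\ne B'_{v,1}$.

For $M=0$ there are no chains, and (d) is omitted.

Order $G$ first, then the nodes by depth, then each chain by index. The earlier neighbours acquired by a label of $v$ lie in $\{G\}$, $v$, its sibling and its parent. A chain label has at most $p+2$ earlier neighbours. So this ordering has induced width at most $3p+3\le w$, and its size is linear.

**Data.** Give $G$ weight 1. Give each node of depth $j$, and each of its $p+1$ labels, weight $\rho^j$. Chain labels have weight 0. The total weight of the labels is

$$Z=1+(p+1)\sum_{j=0}^H(1+1/Q)^j\le(p+1)(Q+1)(1+1/Q)^H.$$

Choose an independent uniform bit $r_v$ for each leaf. In the ground truth $y^r$, both chains of $v$ are constantly $r_v$, and all other labels are 0. The prediction $x$ is obtained by flipping one label, chosen independently with probability proportional to its weight.

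Let $D=\rho^{-H}$. The next two lemmas are the two properties identified in Section 3.1.

**Lemma 3.** *Every solution with $G=1$ differs from $y^r$ in at least $\max(M,1)D/2$ labels.*

*Proof.* By (a), (b) and (1), we have $Q/2<\rho^H\sum_{v\text{ leaf}}val(v)$. So more than $D/2$ leaves have positive value. Each of them has a positive label. If $M>0$, one of its two chains is also entirely wrong, by (d). □

**Lemma 4.** *Let $K$ be a set of nodes of total weight less than $1/2$. For every $r$, some solution with $G=1$ agrees with $y^r$ on the nodes in $K$ and on the chains of the leaves in $K$.*

*Proof.* Copy these labels from $y^r$, so that the nodes in $K$ have value 0. Give every other leaf the value $Q$ and two constant, unequal chains. Give every other internal node the value $f(val(v')+val(v''))$, and set $G=1$. Then (a), (c) and (d) hold.

Let $\Delta(v)=1-val(v)/Q$. This is 1 on $K$ and 0 on the other leaves. On the other internal nodes, (1) gives $\Delta(v)\le\rho(\Delta(v')+\Delta(v''))$. Hence $\Delta$ at the root is at most the weight of $K$, and (b) holds too. □

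**Lemma 5.** *For every ordering $\lambda$, at least one of the following holds:*

1. $\mathbb E\,d(F_\lambda(x),y^r)\ge\max(M,1)D/(8Z)$;
2. *$M>0$ and the size of $\lambda$ exceeds $2^{D/4}$.*

*Proof.* The *leading* labels are $G$ and the first label of each node in the order $\lambda$. Call a leading label $A$ *open* if some solution with $G=1$ agrees with $y^r$ before $A$. This does not depend on $r$, because complementing both chains of a leaf maps solutions to solutions.

If $A$ is open, the solution can be chosen with $A=1$. This is clear for $A=G$. Otherwise we may complement the node of $A$, which has no label before $A$. By Lemma 1, an error at an open label is therefore kept. By (c), the output then has $G=1$. If the open labels have total weight at least $1/4$, Lemma 3 gives the first alternative.

Suppose that their weight is less than $1/4$. Then $G$ is not open. Let $A$ be the first leading label that is not open, and let $K$ be the set of nodes whose leading label precedes $A$. The weight of $K$ is less than $1/4$. Every label before $A$ belongs to a chain or to a node in $K$.

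Fix an adequate set of rules and a vector $r$. Since $A=1$ entails $G=1$, the values of $y^r$ before $A$ force $A=0$. By (R2), $y^r$ satisfies the body of a rule with head $\neg A$. Let $J$ be the set of leaves whose chains occur in this body.

We claim that $|J|>D/4$. Otherwise $K\cup J$ has weight less than $1/2$, and Lemma 4 gives a solution with $G=1$ satisfying the body. If it has $A=0$, complement the node of $A$, none of whose labels occurs in the body. We obtain a solution violating the rule, contrary to (R1).

In particular, $M>0$. The body determines $r_v$ for every $v\in J$, so it is satisfied for less than a $2^{-D/4}$ fraction of the vectors $r$. Every $r$ needs such a rule, and the second alternative follows. □

**Theorem 1.** *Let $w\ge12$ and $Q=2^{\lfloor w/3\rfloor-1}-1$. There is $c_w>0$ such that, for all sufficiently large $n$, each of the following holds for some requirements with $n$ labels and induced width at most $w$, and some distribution in which $d(x,y)=1$ always.*

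1. *Every ordering has amplification at least $c_wn^{1-3/Q}$.*
2. *For any prescribed $1\le s\le n^{1-2/Q}$: one ordering has size at most $2\cdot3^wn$, another has amplification 0, and every ordering of size at most $2^s$ has amplification at least $c_wn/s^{4/Q}$.*

*Proof.* We pad the construction to $n$ labels with unconstrained labels that are 0 in both $x$ and $y^r$. This does not affect the lemmas. Note that

$$D/Z\ge\frac{2^H(1+1/Q)^{-2H}}{(p+1)(Q+1)}.\tag{2}$$

For the first statement, let $M=0$ and let $H$ be largest with $(p+1)2^{H+1}\le n$. Then $2^H=\Theta_w(n)$ and $(1+1/Q)^{2H}\le e^{2H/Q}\le n^{3/Q}$. Lemma 5 and (2) give the claim.

For the second, let $H$ be smallest with $D\ge4s$, so that $D\le8s$. Since $1/\rho\ge7/4>e^{1/2}$, we have $H\le2\ln D$ and $(1+1/Q)^H\le(8s)^{2/Q}$. Consequently,

$$2^H=D(1+1/Q)^H\le(8s)^{1+2/Q}=o(n).$$

With $M=\lfloor n/2^{H+2}\rfloor$, the construction has at most $n$ labels and $M2^H\ge n/8$. An ordering of size at most $2^s$ must satisfy the first alternative of Lemma 5. By (2), its amplification is $\Omega_w(n/s^{4/Q})$.

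We have already described an ordering of linear size. For amplification 0, put the chains first. They are predicted correctly and are kept. Then (d) and (a) force all values to 0, (b) forces $G=0$, and (c) forces the labels of all nodes to 0. □

The errors can also be made independent. If each label is flipped independently with half its present probability, each single-error event keeps at least a quarter of its probability, and only $c_w$ changes.

The first statement also extends beyond CCN⁺. Let $F$ be any map that returns solutions, leaves solutions unchanged, and computes $F(x)_A$ from the entries of $x$ up to $A$. If the error is at an open label $A$, then $x$ agrees up to $A$ with a solution having $A=1$. So $F(x)_A=1$, and the same bound follows.

## 4. Optimizing the label ordering

Theorem 1 falls short of the trivial bound $n$ by a small power of $s$. We now show that this is unavoidable. Fix $w\ge1$, requirements $\Pi$, and an ordering $\lambda_0$ of induced width at most $w$. Set

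$$q=2^{5(w+1)},\qquad m=64q,\qquad\gamma=m^{-2}.$$

### 4.1. The ordering

To *split* a set $U$ with respect to $X$, apply (F2), remove $U\cap S$, and retain the parts $U\cap V_0$ and $U\cap V_1$. Note that $N(U\cap V_i)\subseteq S\cup(N(U)\cap V_i)$.

A *round* splits $U$ with respect to $U$, and then splits each part $U'$ with respect to $N(U')$. The four resulting parts have at most $2|U|/3$ labels each. If $|N(U)|\le5(w+1)$, then $|N(U')|\le6(w+1)$, and each of the four parts again has at most $5(w+1)$ neighbours.

We build a tree of *clusters*, with root $\mathcal A$ and depth $H$ to be chosen later. The children of a cluster $U$ are the $m^4$ parts, possibly empty, obtained after $2\log m$ rounds. Each has at most $|U|/m$ labels. For every cluster $U$, there are at most $q$ assignments to $N(U)$.

The $L=m^{4H}$ clusters of depth $H$ are the *pieces*. No clause meets two pieces. The removed labels are the *separator labels*, and there are at most $(w+1)L$ of them.

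Give every cluster other than the root an independent *step*, uniform in $[-1/m,1/m]$. The *position* of a piece is the sum of the $H$ steps on its path from the root. The random ordering $\lambda$ lists the pieces by increasing position, each in the order $\lambda_0$. The separator labels come last, also in the order $\lambda_0$.

### 4.2. Number of rules

**Lemma 6.** *Every such ordering has size at most $(2n+1)^k$, where $k=(w+1)(q+1)L$.*

*Proof.* Let $u$ be an assignment to an initial segment of $\lambda$ that does not extend to a solution. We select at most $k$ of its labels on which it already fails to extend.

Select all separator labels assigned by $u$. For a piece $P$, call an assignment $\sigma$ to $N(P)$ *excluded* if no assignment to $P$ agreeing with $u$ satisfies, together with $\sigma$, all clauses meeting $P$. The unassigned labels of $P$ in any one clause lie in a single connected component of the unassigned part of $P$. So, for each excluded $\sigma$, one of two cases holds.

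1. A clause is falsified by $\sigma$ and the restriction of $u$ to $P$. Select its labels in $P$, of which there are at most $w+1$.
2. For some component $C$, the clauses meeting $C$ cannot be satisfied. Select the neighbours of $C$ in $P$. They precede $C$ in $\lambda_0$, so by (F1) there are at most $w$.

We have selected at most $k$ labels. Suppose that a solution $z$ agrees with $u$ on them. Then for no piece $P$ is the restriction of $z$ to $N(P)$ excluded. We can therefore change $z$ within each piece to obtain a solution extending $u$, a contradiction.

In the situation of (R2), apply this to the given assignment extended by $\neg l$. The selected labels must include $A$, and they yield a rule with head $l$. Hence the rules that satisfy (R1) and have at most $k$ literals form an adequate set. There are at most $(2n+1)^k$ of them. □

### 4.3. Number of errors

Fix a prediction $x$ and a solution $y$. A label is *wrong* in an assignment if its value differs from that in $y$.

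The *relative position* of a piece below a cluster $U$ is the sum of the steps on its path that lie strictly below $U$. The restriction of $\lambda$ to $U$, and hence each $z_U^\sigma$, depends only on the steps strictly below $U$.

Consider the assignments $\sigma$ for which $z_U^\sigma$ exists and has a wrong label in some piece. Let $c(\sigma)$ be its number of wrong labels in pieces. Let $t(\sigma)$ be the least relative position of a piece containing one. Define

$$W_U(t)=\max\{c(\sigma):t(\sigma)\ge t\},\qquad\Phi(U)=\int_{-\infty}^{\infty}e^tW_U(t)\,dt.$$

Informally, $W_U(t)$ is the damage that the rest of the problem can still cause in $U$ once its pieces before position $t$ are correct. It is a staircase with at most $q$ drops. The staircases of the children are shifted at random, so their sum has many well-separated drops. A staircase with only $q$ drops that stays below this sum must miss part of its area. The next lemma makes this precise, with $\|X\|=(\mathbb EX^2)^{1/2}$.

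**Lemma 7.** *A cluster $U$ of depth $H-j$ satisfies $\|\Phi(U)\|\le e^{-\gamma j/3}|U|$.*

*Proof.* We use induction on $j$. If $U$ is a piece, then $W_U(t)\le|U|$ for $t\le0$ and $W_U(t)=0$ for $t>0$. So $\Phi(U)\le|U|$.

Otherwise, let $U_i$ be the children of $U$, let $\xi_i$ be their steps, and let $\Phi_i=\Phi(U_i)$. Put $\beta=e^{-\gamma(j-1)/3}|U|$. By induction,

$$\sum_i\|\Phi_i\|\le\beta,\qquad\max_i\|\Phi_i\|\le\beta/m.\tag{3}$$

Write $W_{U_i}(t)=\sum_{a\in I_i}g_a\mathbf 1[t\le v_a]$, with $g_a>0$ and disjoint finite index sets $I_i$. Then $\Phi_i=\sum_{a\in I_i}g_ae^{v_a}$. For $a\in I_i$, put $u_a=v_a+\xi_i$.

Let $T$ be the set of values $t(\sigma)$ for the cluster $U$, so that $|T|\le q$. Let $\hat u_a$ be the largest element of $T$ not exceeding $u_a$, or $-\infty$ if there is none.

By Lemma 2, $z_U^\sigma$ restricts on $U_i$ to some $z_{U_i}^{\sigma_i}$. The pieces containing its wrong labels have position at least $t(\sigma)-\xi_i$ relative to $U_i$. Therefore

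$$c(\sigma)\le\sum_iW_{U_i}(t(\sigma)-\xi_i)=\sum_ag_a\mathbf 1[t(\sigma)\le u_a]=\sum_ag_a\mathbf 1[t(\sigma)\le\hat u_a].$$

It follows that $W_U(t)\le\sum_ag_a\mathbf 1[t\le\hat u_a]$, and so $\Phi(U)\le\sum_ag_ae^{\hat u_a}$. Call $a$ *close* if $u_a-\hat u_a\le\gamma$, and set

$$X=\sum_ag_ae^{u_a}=\sum_ie^{\xi_i}\Phi_i,\qquad Y=\sum_{a\text{ close}}g_ae^{u_a}.$$

Then

$$\Phi(U)\le e^{-\gamma}(X-Y)+Y\le e^{-\gamma}X+\gamma Y.\tag{4}$$

We first bound $X$. The step $\xi_i$ is independent of $\Phi_i$, and

$$\mathbb Ee^{2\xi_i}=\frac{\sinh(2/m)}{2/m}\le e^{2\gamma/3}.$$

The triangle inequality and (3) give $\|X\|\le e^{\gamma/3}\beta$.

To bound $Y$, group the close indices by the value of $\hat u_a$. There are at most $q$ groups, and within a group the values $u_a$ differ by at most $\gamma$. By Cauchy–Schwarz and $u_a\le v_a+1/m$,

$$Y^2\le qe^{2/m}\sum_{a,a'}g_ae^{v_a}\,g_{a'}e^{v_{a'}}\,\mathbf 1[|u_a-u_{a'}|\le\gamma].$$

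The right-hand side no longer involves $T$. Condition on all steps strictly below the children, which fixes every $g_a$ and $v_a$. If $a$ and $a'$ belong to different children, the indicator is 1 with probability at most $2\gamma/(2/m)=1/m$. Using (3), we obtain

$$\mathbb EY^2\le qe^{2/m}\Big(\sum_i\|\Phi_i\|^2+\frac1m\Big(\sum_i\|\Phi_i\|\Big)^2\Big)\le\frac{2qe^{2/m}}m\beta^2\le\frac{\beta^2}{16}.$$

Substituting in (4) gives $\|\Phi(U)\|\le(e^{-2\gamma/3}+\gamma/4)\beta$. This is at most $e^{-\gamma/3}\beta$, because

$$e^{-\gamma/3}-e^{-2\gamma/3}\ge(1-2\gamma/3)\gamma/3\ge\gamma/4.\qquad□$$

**Theorem 2.** *Let $w\ge1$ and $\delta_w=2^{-11w-35}$. Let $n$ be sufficiently large in terms of $w$, and let $(\log n)^2\le s\le n$. For every $\Pi$ with $n$ labels and induced width at most $w$, there is a distribution on orderings of size at most $2^s$ such that, for every prediction $x$ and every solution $y$,*

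$$\mathbb E_\lambda\,d(F_\lambda(x),y)\le\frac{3n}{s^{\delta_w}}\,d(x,y).$$

*Proof.* Take $H=\lfloor\ln s/(16\ln m)\rfloor$, so that $L\le s^{1/4}$. For large $n$, the number $k$ of Lemma 6 satisfies $2k\le\sqrt s$. Since $\log n\le\sqrt s$, every ordering has size at most $n^{2k}\le2^s$.

If $x=y$, the output is correct, so assume $d(x,y)\ge1$. Let $c$ be the number of wrong labels of $F_\lambda(x)$ in pieces. If $c>0$, the first wrong label of the output lies in a piece, say of position $t^*$. Since $N(\mathcal A)=\emptyset$, we have $\Phi(\mathcal A)=ce^{t^*}$. This first wrong label is also wrong in $x$: the output agrees with $y$ before it, so a correct value would have been kept.

By Hoeffding's inequality, a given piece has position below $-\gamma H/6$ with probability at most

$$\exp\Big(-\frac{(\gamma H/6)^2}{2H/m^2}\Big)=e^{-\gamma H/72}.$$

At most $d(x,y)$ pieces contain a wrong label of $x$. If none of them has position below $-\gamma H/6$, then $c\le e^{\gamma H/6}\Phi(\mathcal A)$. Otherwise we use $c\le n$. By Lemma 7,

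$$\mathbb Ec\le ne^{-\gamma H/6}+d(x,y)\,ne^{-\gamma H/72}\le2ne^{-\gamma H/72}d(x,y).$$

As $m=2^{5w+11}$, we have $1152\,m^2\ln m\le1/\delta_w$. The choice of $H$ then gives $e^{-\gamma H/72}\le e^{\gamma/72}s^{-\delta_w}$. The separator labels add at most $(w+1)s^{1/4}$ errors, which is less than $n/(2s^{\delta_w})$ for large $n$. □

**Corollary 2.1.** *For every $w\ge12$, there are $c_w>0$ and exponents $\varepsilon_w,\delta_w$, both of the form $2^{-\Theta(w)}$, such that for all sufficiently large $n$ and $(\log n)^2\le s\le n$,*

$$c_w\frac n{s^{\varepsilon_w}}\le\alpha(n,w,s)\le\frac{3n}{s^{\delta_w}},\qquad c_wn^{1-\varepsilon_w}\le\alpha(n,w,\infty)\le3n^{1-\delta_w}.$$

*Proof.* For the upper bounds, average Theorem 2 over $(x,y)$ and take the best ordering in the support, with $s=n$ in the unrestricted case.

For the lower bounds, let $\varepsilon_w=5/Q$. If $s\le n^{1-2/Q}$, use the second statement of Theorem 1. For larger $s$, use the first, noting that $n^{3/Q}\le s^{3/(Q-2)}\le s^{5/Q}$. The first statement also covers the unrestricted case. □

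### 4.4. Even error rates

In Theorem 1, some labels are much harder to predict than others. This is necessary.

**Proposition 3.** *Requirements of induced width at most $w$, with $w\ge1$, have an ordering of size $2^{O(w)}n$ with the following property. If the error probabilities of all labels are within a factor $\kappa$ of each other, its amplification is $O(\kappa w\log n)$.*

*Proof.* Continue the rounds of Section 4.1 until all parts are empty, which takes $O(\log n)$ levels of splits. Order the labels by the level at which they are removed, starting from the root. Let $U(A)$ be the part from which $A$ is removed. The earlier neighbours acquired by $A$ lie in $N(U(A))$ or are removed together with $A$. The induced width is thus at most $7(w+1)$.

Suppose that the output is correct on $N(U)$ and that $x$ is correct on the labels removed from $U$. These labels come first in $U$, so by Lemma 2 the output is correct on them too. By induction from the root, every wrong label of the output lies in $U(A)$ for some wrong label $A$ of $x$. The parts of each level are disjoint, so $\sum_A|U(A)|=O(wn\log n)$. Each label is wrong in $x$ with probability at most $\kappa\,\mathbb E\,d(x,y)/n$, and the claim follows. □

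## 5. Related work

CCN⁺ [1] extends earlier layers for hierarchies and normal rules [2,3]. Casper [9] carries the sequential approach over to categorical variables and bounds its compilation cost in terms of width. On binary variables, its discrete prediction is the map of Lemma 1, so the first statement of Theorem 1 applies to it. The same map is known in judgment aggregation as a sequential priority procedure [10].

The closest work is that of Gui and Shen [7], from whom we take the term amplification. They study the same map for noisy oracles, mostly to first order in independent noise, and find optimal orderings for entity resolution with one entity. For uniformly random orderings, they prove that a single error costs at most one label on average under binary clauses. They also prove that an error at a premise shared by $k$ Horn rules, each with $w$ premises, can cost $\Theta(k^{1-1/w})$ labels. That example has induced width $w$, but its amplification drops to at most 2 when the shared premise is placed last. Theorem 1 replaces the exponent $1-1/w$ by $1-2^{-\Omega(w)}$ and holds for every ordering. We know of no earlier upper bound like Theorem 2, nor of a bound relating amplification to the number of rules.

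Error-correcting codes are a natural source of hard examples, but linear codes of bounded treewidth cannot have both linear dimension and linear distance [11]. Our rounded counter is instead in the spirit of recursive constructions for majority [12] and of the hard instances for testing read-once formulas over larger alphabets [13]. Hiding a bit in the exclusive or of two labels, so that long clauses force many clauses, is a standard device in proof complexity (see [14]). The hierarchy of separators, and the ordering of Proposition 3, are forms of nested dissection [15].

Finally, our lower bounds concern correcting labels in sequence. A solution nearest to $x$ is within $2d(x,y)$ of $y$, by the triangle inequality. For induced width $w$, bucket elimination finds one with $2^{O(w)}n$ arithmetic operations [16]. Layers that decide on all labels jointly, such as [4], are not covered by Theorem 1.

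## 6. Conclusions

We have bounded what the label ordering of CCN⁺ can achieve for a fixed network and fixed induced width $w\ge12$. With $2^s$ rules and $(\log n)^2\le s\le n$, the worst-case amplification of the best ordering is $n/s^{2^{-\Theta(w)}}$. Bounded width therefore guarantees a small layer, but with uneven error rates it gives almost no protection against the spread of errors. An ordering that is small and one that is accurate can both exist while no ordering is both.

The results are asymptotic, and the exponent $\delta_w$ is too small to be of practical use. It remains to find the constant hidden in $2^{-\Theta(w)}$, to determine whether layers of polynomial size can always achieve amplification $o(n)$, and to quantify how much of the loss a network of limited capacity can recover when it is trained together with the layer.
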